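# SUFFICIENCY TO ALL ORDERS AT THE COST OF ONE OBSERVATION IN NONDEGENERATE CURVED MODELS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

One of the first tasks of statistics is to replace a large sample by a few numbers. Among smooth families with a fixed support, only exponential families permit this without loss. In other models something is discarded, and one wants to know what it is worth. Fisher (1925) proposed to state its worth as a number of observations. He also proposed to reduce the loss by keeping successive derivatives of the log likelihood at its maximum. Let $S_p$ consist of the maximum likelihood estimator and these derivatives up to order $p$.

Rao (1961) and Efron (1975) studied the loss of Fisher information in $S_1$, and Efron identified it with a curvature. Amari (1987, Theorems 4.1 and 4.2) found the whole hierarchy in curved exponential families. With $N$ observations, $S_p$ loses information of order $N^{1-p}$, governed by the exponential curvature of order $p+1$. His exponential bundles extend the geometry to general models. For a model such as the Cauchy family, the sequence of curvatures never ends.

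Fisher information is only one measure of loss. The deficiency of Le Cam (1964) covers all decision problems with bounded loss. Michel (1978) showed that $S_p$ is sufficient up to an error of order $N^{-p/2}$ in variation; see also Suzuki (1978) and Matsuda (1984). Here too, every further order of accuracy asks for another derivative. Hodges and Lehmann (1970) counted the observations needed to compensate for an inferior procedure in a given problem. Helgeland (1982) and Mammen (1986) estimated how far additional observations move an experiment. These results do not say how many observations compensate for a reduction of the data in all problems at once.

The present paper answers this question. We compute $S_p$ from $N+n$ observations, and try to generate from it a complete sample of size $N$ without knowing the parameter. The error in variation must be smaller than every power of $1/N$, uniformly on a compact parameter set. Suppose that the model is smooth and identifiable, and that its log likelihood derivatives have all moments. Suppose also that, on a ball where there is a smooth Lebesgue density, the derivatives up to order five and the constant 1 are linearly independent. Then the following holds for every $\eta>0$.

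| Statistic | $n$ which is enough | $n$ which is not enough |
|---|---|---|
| $S_1$ | $N^{1/2+\eta}$ | $O(N^{1/2})$ |
| $S_2$ | $N^{1/4+\eta}$ | $O(N^{1/4})$ |
| $S_3$ | $N^{\eta}$ | $O(1)$ |
| $S_4$ | $1$ | $0$ |

Thus the hierarchy ends at the fourth derivative. Four numbers computed from $N+1$ Cauchy observations reproduce $N$ Cauchy observations to all orders.

We also compare two such models having the same Fisher metric. The number of additional observations with which each reproduces the other has exponent $2/3$, $1/2$, $1/4$ or $0$. The exponent is determined by the Kullback divergence up to fifth order and the metric of the exponential bundle of degree three.

The hierarchy ends because curvature can be put to use. In a curved model the observed information fluctuates by the worth of about $\sqrt N$ observations. A sure surplus of $n$ observations can therefore be exchanged for a surplus of $\sqrt N$ occurring with probability about $n/\sqrt N$. When it occurs, a comparatively large noise may be added to the estimator. Small changes in the law of this noise imitate all the missing terms.

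Section 2 states the theorems, and Section 3 studies the distribution of $S_p$. Section 4 constructs the sample. Section 5 proves the lower bounds, and Section 6 gives examples.

## 2. LOSS OF INFORMATION MEASURED IN OBSERVATIONS

### 2.1 Regular models

Let $M$ be a family of densities $\exp\ell(x,u)$ with respect to a measure on a Euclidean space. The parameter $u$ ranges over an open convex set $U\subset R^m$. We write $\partial^r\ell$ for the symmetric array of $r$-th derivatives in $u$. The model is called *$p$-regular* when the following conditions hold.

$A_1$. The function $\ell$ is smooth in $u$. For all $r,k\ge1$ and compact $K\subset U$,
$$\sup_{v\in K}E_v\sup_{u\in K}|\partial^r\ell(x,u)|^k<\infty .$$

$A_2$. Different parameters give different distributions, and the Fisher information $g(u)$ is positive definite.

$A_3$. There is an open ball $B$ on which the dominating measure is Lebesgue measure, such that $\ell$ is smooth on $B\times U$. For every $u$, the constant 1 and the distinct partial derivatives in $u$ of orders $1,\dots,p$ are linearly independent on $B$.

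Linear independence of the derivatives is also assumed in Amari (1987, §5.2). By $A_1$, all their moments are smooth in the parameter. Put
$$\mu_r(u)=E_u[\partial^r\ell],\qquad G_p(u)=\mathrm{Cov}_u(\partial\ell,\dots,\partial^p\ell).$$
The $-\mu_r$ are the derivatives of the Kullback divergence in its second argument, on the diagonal. In particular $\mu_1=0$ and $\mu_2=-g$. Given $g$, knowledge of $\mu_3$ is equivalent to knowledge of the $\alpha$-connections. The matrix $G_p$ is the metric of the exponential tangent bundle of degree $p$. The part of $\partial^r\ell-\mu_r$ orthogonal to the lower derivatives is the exponential curvature of order $r$.

The deficiency of a family $\{P_v\}$ relative to a family $\{Q_v\}$ on $K$ is
$$\inf_{\mathcal K}\ \sup_{v\in K}\|\mathcal KP_v-Q_v\|,$$
where the norm is total variation and $\mathcal K$ runs over Markov kernels not depending on $v$. We call the first family the *source* and the second the *target*. A sequence is *negligible* if it is $O(N^{-q})$ for every $q$.

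### 2.2 The cost of a reduction

Fix a compact set $K$ with nonempty interior, lying in the interior of a compact convex set $K_1\subset U$. Let $\ell_N$ be the log likelihood of $N$ independent observations, and let $\hat u$ be a measurable maximizer of it on $K_1$. Define
$$S_p=\{\hat u,\ \partial^2\ell_N(\hat u),\dots,\partial^p\ell_N(\hat u)\}.$$
Let $\delta_p(N,n)$ be the deficiency on $K$ of $S_p$, computed from $N+n$ observations, relative to the complete sample of size $N$.

**Theorem 2.1.** If $M$ is 4-regular, then $\delta_4(N,1)$ is negligible. If $p\in\{1,2,3\}$, $M$ is $p$-regular, and $n\ge N^\beta$ for some $\beta>(3-p)/4$, then $\delta_p(N,n)$ is negligible.

**Theorem 2.2.** Let $M$ be $(p+1)$-regular. Then $\delta_p(N,0)$ is not negligible. If $p\in\{1,2,3\}$ and $n=O(N^{(3-p)/4})$, then $\delta_p(N,n)>N^{-2}$ for all large $N$.

Consider, in a 4-regular model, any procedure based on $N$ observations and any loss with values in $[0,1]$. By Theorem 2.1, there is a procedure based only on $S_4$ from $N+1$ observations whose risk on $K$ differs negligibly. The bound depends neither on the procedure nor on the loss.

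### 2.3 The cost of changing the model

Let $M$ and $M'$ have the same parameter space $U$. We say that they have *contact of order $k$* if, throughout $U$,
$$\mu_r=\mu'_r\quad(r\le k+2),\qquad G_k=G'_k .$$
The second condition is void for $k=0$. Contact of order 0 means equality of the metrics, and contact of order 1 adds equality of the $\alpha$-connections.

For $0<\beta<1$, call the models *interchangeable at exponent $\beta$* if $N+\lceil N^\beta\rceil$ observations from either have negligible deficiency relative to $N$ observations from the other, on every compact set. Put
$$\beta_{-1}=1,\quad\beta_0=\tfrac23,\quad\beta_1=\tfrac12,\quad\beta_2=\tfrac14,\quad\beta_3=0 .$$

**Theorem 2.3.** Let $k\in\{0,1,2,3\}$.

(i) Two $\max(k,1)$-regular models with contact of order $k$ are interchangeable at every exponent $\beta>\beta_k$.

(ii) Two models satisfying $A_1$ and $A_2$ which are interchangeable at some exponent $\beta<\beta_{k-1}$ have contact of order $k$.

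For 3-regular models with the same metric, the infimum of the possible exponents is therefore $\beta_k$, where $k\le3$ is their highest order of contact. No further invariant costs a positive power of $N$.

## 3. DISTRIBUTION OF THE REDUCED DATA

### 3.1 Typical samples

The true parameter is denoted by $v$. Estimates in this and the next subsection are uniform for $v$ in compact subsets of the interior of $K_1$. Put
$$\varepsilon=N^{-1/2},\qquad L=(\log N)^{2/3},\qquad Z_r(u)=\varepsilon\{\partial^r\ell_N(u)-N\mu_r(u)\}.$$
Note that $e^{CL}=N^{o(1)}$, while $e^{-cL^2}$ is negligible.

Fix a large integer $J$ and any $c>0$. By the Fuk–Nagaev inequality, $|Z_r(v)|\le cL$ for $r\le J$, except with negligible probability. By the Rosenthal and Sobolev inequalities, $N^{-1}\{\ell_N(\cdot)-\ell_N(v)\}$ is within $N^{-1/4}$ of its mean in $C^{J+1}(K_1)$, with the same exception. We call a sample with these properties *typical*.

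For a typical sample, $A_2$ shows that $\hat u$ is the only critical point near $v$. Put
$$t=(\hat u-v)/\varepsilon,\qquad a_r=Z_r(\hat u),\qquad a=(a_2,\dots,a_p),\qquad W=(t,a).$$
The pair $(\hat u,a)$ is equivalent to $S_p$. The relation
$$\partial Z_r(u)=Z_{r+1}(u)-\varepsilon^{-1}\mathrm{Cov}_u(\partial^r\ell,\partial\ell)\tag{3.1}$$
shows that $t$ and the $a_r$ are $O(cL)$. Taylor's formula reads
$$\ell_N(z+\varepsilon s)-\ell_N(z)=\sum_{r=1}^J\{\varepsilon^{r-2}\mu_r(z)+\varepsilon^{r-1}Z_r(z)\}\frac{s^r}{r!}+O(\varepsilon^{J-1}|s|^{J+1}),\tag{3.2}$$
where each array is contracted with $r$ copies of $s$.

Given $q$, take $J$ large and apply the implicit function theorem to the Taylor polynomial at $v$. On typical samples this gives
$$W=\varepsilon\sum_{i=1}^N\xi(x_i)+\sum_{k=1}^J\varepsilon^kH_k(Z)+O(N^{-q}).\tag{3.3}$$
Here $Z=(Z_r(v))_{r\le J}$, and $H_k$ is a homogeneous polynomial of degree $k+1$ with coefficients smooth in $v$. By (3.1), $\xi$ consists of $g^{-1}\partial\ell$ and the residuals of $\partial^r\ell-\mu_r$ after regression on $\partial\ell$. Its covariance is therefore $\mathrm{diag}(g^{-1},\Sigma)$, where $\Sigma$ is determined by $G_p$. It is nonsingular in a $p$-regular model.

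The pair $(W,a_{p+1})$ is asymptotically normal. We write $\bar a_{p+1}$ for the regression of $a_{p+1}$ on $W$ in the limit law. It is a linear function of $a$ alone.

### 3.2 Edgeworth expansion

We smooth $W$ by adding $N^{-4/5}$ times an independent standard normal vector. This is an operation on $(\hat u,a)$ which does not require $v$.

**Lemma 3.1.** Let $M$ be $p$-regular. There are polynomials $Q_k(w;v,h)$ in $w=(t,a)$, of degree at most $k+2$ and smooth in $v$ and $h\ge0$, with the following property. For every $q$ and sufficiently large $J$, the law of the smoothed $W$ is within $O(N^{-q})$ in variation of the density
$$f(w)=\exp\sum_{k=0}^J\varepsilon^kQ_k(w;v,N^{-8/5})\tag{3.4}$$
restricted to $|w|\le L$. Here $\exp Q_0$ is the centered normal density with covariance $\mathrm{diag}(g^{-1},\Sigma)+hI$.

*Proof.* By $A_3$, every nonzero linear form in $\xi$ has nonzero gradient somewhere in $B$. Integration by parts near such a point, together with compactness, gives Cramér's condition uniformly:
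$$|E_ve^{i\lambda\cdot\xi}|\le\exp\{-c\min(1,|\lambda|^2)\}.\tag{3.5}$$
We estimate the characteristic function of $W$. Frequencies above $N^{5/6}$ are removed by the smoothing. Below them we may replace $W$ by the polynomial in (3.3).

For $N^{1/10}\le|\lambda|\le N^{5/6}$ we use a blocking argument familiar from $U$-statistics. Let $N_1=\lceil N^{1/10}\max(1,N|\lambda|^{-2})\rceil$. Write $Z=Z'+Z''$, where $Z'$ is the contribution of the first $N_1$ observations. The variable
$$\Delta=\lambda\cdot\sum_k\varepsilon^k\{H_k(Z)-H_k(Z'')\}$$
has every $L^r$ norm of order $|\lambda|\varepsilon(N_1/N)^{1/2}=O(N^{-7/60})$. We may thus replace $e^{i\Delta}$ by a Taylor polynomial of fixed degree. Given $Z''$, the result is a sum of polynomially many products, each involving boundedly many of the first $N_1$ observations. By (3.5), the remaining ones contribute a factor $O(\exp\{-cN^{1/10}\})$. This range is therefore negligible.

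For $|\lambda|\le N^{1/10}$, expand the nonlinear terms of (3.3), and then the logarithm of the characteristic function of one observation. This gives the formal Edgeworth series, with remainder smaller than any prescribed power of $1/N$. The cumulant of order $r\ge2$ of a polynomial of the form (3.3) is $O(\varepsilon^{r-2})$; see Bhattacharya and Ghosh (1978) or Hall (1992, Theorem 2.1). Fourier inversion therefore gives a truncation of the series $e^{D}e^{Q_0}$, where
$$D=\sum_{k\ge1}\varepsilon^kC_k(-\partial_w),\qquad\deg C_k\le k+2 .$$

It remains to bound the degrees in its logarithm. Put $F_s=\log(e^{sD}e^{Q_0})$. Then $\partial_sF_s=e^{-F_s}De^{F_s}$ is a sum of terms consisting of $\varepsilon^k$ times at most $k+2$ derivatives of $F_s$. Call the degree in $w$ minus the power of $\varepsilon$ the excess of a monomial. If $F_s$ has excess at most 2, each derivative has excess at most 1, and each of these terms has excess at most 2. Induction on the power of $\varepsilon$ proves the degree bound. Finally, $|w|>L$ has negligible probability. ∎

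The leading coefficients can be read from the likelihood, as in the formula of Barndorff-Nielsen (1983). Write $\log f_v$ for the formal series $\sum\varepsilon^kQ_k(\cdot\,;v,0)$.

**Lemma 3.2.** With $z=v+\varepsilon t$, we have, modulo $\varepsilon^{p+1}$,
$$\log f_v(t,a)=\log f_z(0,a)+\Lambda(-t),$$
where
$$\Lambda(s)=\sum_{r=2}^{p+2}\varepsilon^{r-2}\mu_r(z)\frac{s^r}{r!}+\sum_{r=2}^{p}\varepsilon^{r-1}a_r\frac{s^r}{r!}+\varepsilon^p\bar a_{p+1}\frac{s^{p+1}}{(p+1)!}.$$

*Proof.* For smooth compactly supported test functions only the low frequencies matter, so the expansion holds without smoothing. Fix $s$, and compute the mean of such a function of $W$ under $v+\varepsilon s$ in two ways. Directly, it is the integral against $f_{v+\varepsilon s}(t-s,a)$.

Alternatively, restrict to typical samples, change the measure to that at $v$, and expand the likelihood ratio by (3.2) at $\hat u$. Through order $\varepsilon^p$, its only term which is not a function of $W$ is linear in $\varepsilon^pa_{p+1}$. By the central limit theorem and uniform integrability, replacing $a_{p+1}$ by $\bar a_{p+1}$ changes the mean by $o(\varepsilon^p)$. Comparison of coefficients gives
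$$f_{v+\varepsilon s}(t-s,a)=f_v(t,a)\exp\{\Lambda(s-t)-\Lambda(-t)\}\pmod{\varepsilon^{p+1}}.$$
This is an identity in $(s,t,a)$, and we put $s=t$. ∎

### 3.3 Convergence in variation

The lower bounds concern the unsmoothed statistic, so we must exclude information hidden in its fine structure. We use Davydov's method of random perturbation (Davydov, Lifshits and Smorodina, 1998).

**Lemma 3.3.** In a $(p+1)$-regular model, $(W,a_{p+1})$ converges in variation to its normal limit. Consequently, conditionally on typicality,
$$E_v[a_{p+1}\mid S_p]-\bar a_{p+1}\to0\quad\text{in }L^1 .$$

*Proof.* Let $W^+=(W,a_{p+1})$, with linear term $\xi^+$ in (3.3). The gradients of the components $\xi^+_k$ are linearly independent on $B$. Hence there are smooth vector fields $V_j$, compactly supported in $B$, with $E_v[V_j\cdot\nabla_x\xi^+_k]=\delta_{jk}$.

For $|\theta|\le r$, replace every $x_i$ by $x_i+\varepsilon\sum_j\theta_jV_j(x_i)$. One observation changes by $O(\varepsilon r)$ in Hellinger distance, so the sample changes by $O(r)$ in variation. The function $\ell_N/N$ changes by $O(\varepsilon)$ with its derivatives. Thus its maximizer remains a nondegenerate critical point tending to $v$. Implicit differentiation, (3.1) and the law of large numbers give $\partial W^+/\partial\theta\to I$ in probability, uniformly in $\theta$.

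Give $\theta$ a smooth density on the ball. By change of variables, the laws of $W^+(\theta)$ and $W^+(0)+\theta$ differ by $o(1)$ in variation. The latter converges in variation to the normal limit convolved with the law of $\theta$. Letting $r\to0$ proves the first assertion. The second follows because $a_{p+1}-\bar a_{p+1}$ is uniformly integrable on typical samples, and is centered and independent of $W$ in the limit. ∎

## 4. RECONSTRUCTION OF THE SAMPLE

### 4.1 A class of slowly varying functions

We first convert the smoothed statistic of $N+n$ observations into that of $N$ observations. The two may come from different models. Each is recorded as a pair $(z,a)$, where $z$ is the smoothed estimator. For both we use the coordinate $t=(z-v)/\varepsilon$. Let $f^*$ and $f$ be the source and target densities from Lemma 3.1 in these coordinates. We fix an arbitrarily large $q$ and drop errors of size $N^{-q+o(1)}$.

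Let $n\asymp N^\beta$. There are two cases.

*Case I:* $p=1$ and $1/2<\beta<1$. Put $\sigma^2=n/N$ and $\rho=1$.

*Case II:* $p\ge2$ and $0\le\beta<1/2$. Put $\sigma^2=\varepsilon$ and $\rho=n\varepsilon$.

In both, $\rho\sigma^2=n/N$, $\sigma^2\ge\varepsilon$ and $\rho\ge\varepsilon$. Choose $0<\eta<1/40$ so small that $\sigma$, $\varepsilon/\sigma$, and in Case II also $\rho$, are at most $N^{-\eta}$. Write
$$y=\sigma t,\qquad \Gamma=\tfrac12g(z)(y,y).$$
Let $\phi(z,a)$ be the centered normal density in $a$ with the target covariance $\Sigma(z)$.

Let $\mathcal C$ be the ring of sequences $c_N(z,a)$ each of whose derivatives has a bound $Ce^{C|a|}$, uniformly in $N$ and $z\in K_1$. Let $\mathcal A$ consist of the sequences of functions of $(t,a,v)$ which can be approximated, within any prescribed power of $1/N$, by finite sums
$$\sum_Ic_I(z,a)y^I,\qquad c_I\in\mathcal C .$$
The approximation is required for $v\in K$ on each region $|w|\le CL$, together with the derivatives in $w$. We write $F\simeq F'$ when $F-F'\in N^{-\eta}\mathcal A$.

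The following facts are immediate from Taylor's formula. The class $\mathcal A$ is a ring, closed under $\partial_a$, and it contains $e^{\pm\Gamma}$. For $F\in\mathcal A$ we have $\sigma\partial_tF\simeq0$. If $F\simeq0$, then $e^F\simeq1$. Since $v=z-(\varepsilon/\sigma)y$, a function with bounded derivatives satisfies $c(v)\simeq c(z)$. Finally, a polynomial $P$ in $(t,a)$ of degree $j$ in $t$, with coefficients smooth in $v$, satisfies
$$\varepsilon^kP\in\varepsilon^k\sigma^{-j}\mathcal A.\tag{4.1}$$

By (4.1), the effect of $h=N^{-8/5}$ on $\log f$ lies in $N^{-11/10}\mathcal A\subset\rho N^{-\eta}\mathcal A$. The same holds for $f^*$. The degree bounds of Lemma 3.1 now give
$$\sigma\partial_t\log f\simeq-gy.\tag{4.2}$$
In Case II, Lemma 3.2 shows that the only term of $Q_1$ involving $a$ and quadratic in $t$ is $\frac12a_2(t,t)$. Hence, for a direction $b=(b_2,\dots,b_p)$,
$$b\cdot\partial_a\log f\simeq b\cdot\partial_a\log\phi+\tfrac12b_2(y,y).\tag{4.3}$$

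We also need the effect of a small random move. Suppose that a point $w$ with density $F$ receives a weight $P(w,\zeta)$ and a displacement $d(w,\zeta)$. The resulting density has the expansion
$$\sum_I\frac{(-\partial_w)^I}{I!}\{E_\zeta[Pd^I]\,F\}.\tag{4.4}$$
For fix $\zeta$, this is the Taylor series of the image under $w\mapsto w+sd$, evaluated at $s=1$. Below, $F\in\mathcal Af$, and all normal variables are truncated at norm $L$, which changes their moments negligibly. The displacements to which we apply (4.4) are $O(N^{-\eta/2+o(1)})$, together with their derivatives. Thus finitely many terms give any prescribed accuracy relative to $f$.

### 4.2 Exchange of a sure surplus for a rare one

**Proposition 4.1.** Suppose that
$$\rho^{-1}\log(f^*/f)\simeq-\Gamma.\tag{4.5}$$
Then, up to the dropped errors, a Markov kernel $\mathcal K$ carries the source law to $f$. For every multi-index $I$, a signed kernel $\mathcal U_I$ with $|\mathcal U_I|\le N^{o(1)}\mathcal K$ carries it to $\rho y^If$. The densities are restricted to $|w|\le L/2$, and the kernels do not depend on $v$.

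*Proof.* We construct an approximate kernel and then correct it.

*The approximate kernel.* Consider Case II. Let $\nu(z)=(g(z),0,\dots,0)$, a direction in $a$ along which the observed information decreases. Suppressing $z$, define
$$\chi(a)=\frac{c_0}{1+\exp(\nu^T\Sigma^{-1}a)},\qquad \chi^+(a)=\frac{(\chi\phi)(a-\nu)}{\phi(a)},\qquad \Psi(a)=\int_0^1\frac{(\chi\phi)(a-s\nu)}{\phi(a)}\,ds .$$
Since $1+e^x\ge e^{sx}$, the last integrand is at most $c_0\exp(\nu^T\Sigma^{-1}\nu/2)$. Choose $c_0\in(0,1)$ so that $\Psi\le1/2$. The three functions and $1/\chi^+$ belong to $\mathcal C$, and
$$\phi^{-1}\nu\cdot\partial_a(\Psi\phi)=\chi-\chi^+.\tag{4.6}$$

Let $\zeta,\zeta'$ be independent standard normal vectors. The kernel has two branches. A change of $t$ means the corresponding change of $z$, so neither branch uses $v$.

1. With probability $\rho\chi$, jump from $a$ to $a+\nu$. Then add $N^{-\eta/2}\zeta'$ to $a$, and add $\sigma g^{-1/2}\zeta$ to $t$.
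2. Otherwise, add $-\rho\Psi\nu$ to $a$, and add $\sigma\{\rho(1-\Psi)\}^{1/2}g^{-1/2}\zeta$ to $t$.

Integrate (4.3) along the jump. Together with (4.5), this shows that the density in the first branch, just before noise is added, is $\rho Ff$ with $F\simeq\chi^+e^{-\Gamma}$.

In Case I there is no $a$, and we always add $\sigma g^{-1/2}\zeta$ to $t$. We regard this as the first branch. The same formula for $F$ holds by (4.5), with $\chi^+=1$.

Give the first branch a weight $P$, depending on the noise and on the point before noise is added. Denote its output density by $\rho\mathcal J[P]f$. The Hermite polynomials satisfy $E[\mathrm{He}_I(\zeta)e^{\zeta\cdot s}]=s^Ie^{|s|^2/2}$. By (4.2) and (4.4), the noise therefore supplies a factor $e^\Gamma$, which cancels $e^{-\Gamma}$. For $c$ and the components of $b$ in $\mathcal C$, we obtain, using also (4.3),
$$\mathcal J[c\,\mathrm{He}_I(\zeta)/\chi^+]\simeq c\,(g^{1/2}y)^I,\tag{4.7}$$
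$$\mathcal J[N^{\eta/2}\,b\cdot\zeta'/\chi^+]\simeq-\phi^{-1}\mathrm{div}_a(b\phi)-\tfrac12b_2(y,y).\tag{4.8}$$
In (4.8) the factor $N^{\eta/2}$ cancels the scale of the noise in $a$, and the next term is smaller by $N^{-\eta}$. In particular, $\mathcal J[1]\simeq\chi^+$.

By (4.2)–(4.5), the output of the second branch divided by $f$ is, modulo $\rho N^{-\eta}\mathcal A$,
$$1+\rho\{-\chi-\Gamma+\phi^{-1}\nu\cdot\partial_a(\Psi\phi)+\Psi\Gamma+(1-\Psi)\Gamma\}.$$
By (4.6), this equals $1-\rho\chi^+$. In both cases, therefore, the total output is
$$(1+\rho N^{-\eta}R)f,\qquad R\in\mathcal A.\tag{4.9}$$

*The corrections.* Suppose that the current relative error is $\rho N^{-j\eta}\sum_Ic_Iy^I$, with $j\ge1$. Let $c$ be the coefficient of $y^0$, and put $\bar c(z)=\int c\phi\,da$. The equation
$$\mathrm{div}_a(b\phi)=(c-\bar c)\phi$$
has the usual Ornstein–Uhlenbeck solution
$$b(z,a)=-\Sigma\int_0^1E\big[(\nabla_ac)(z,sa+\sqrt{1-s^2}\,\Sigma^{1/2}\zeta')\big]\,ds,$$
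which lies in $\mathcal C$. In Case I we simply have $c=\bar c$.

Add $N^{-j\eta}$ times the weight in (4.8) to the weight of the first branch. This removes $c-\bar c$ and changes the quadratic term. Next remove every term of positive degree by (4.7) with $I\ne0$. All these added weights have mean zero. Since $\bar c(z)\simeq\bar c(v)$, what remains is a function of $v$ alone, plus an element of $\rho N^{-(j+1)\eta}\mathcal A$.

We repeat the operation on the latter element. After finitely many steps, the output is $\{1+C_N(v)\}f$ on $|w|\le L/2$, to the required accuracy.

Switch off the added weights when $|a|>2L$. Elsewhere their sum is at most $N^{-\eta/2+o(1)}$ in absolute value, so the kernel is positive. Its mass differs from 1 only through the truncation of the noise, and we normalize it. For $z\notin K_1$ we let it be the identity.

The moves are bounded on the region considered, and the source is concentrated on $|w|\le L/4$. Thus the output has negligible mass outside $|w|\le L/2$. Comparison of total masses shows that $C_N(v)$ can be dropped. This gives $\mathcal K$.

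For $\mathcal U_I$, use only the first branch, and solve $\mathcal J[P]=y^I$ by the same iteration. No condition on the mass is needed, so (4.7) can be used also in degree zero. The resulting $P$ is a polynomial in $\zeta$ with coefficients in $\mathcal C$. With the same cutoffs, $|P|\le N^{o(1)}$. ∎

### 4.3 From the statistic to the sample

**Proposition 4.2.** Suppose, in addition to (4.5), that
$$\varepsilon^p\sigma^{-p-1}\le\rho N^{-2\eta}.\tag{4.10}$$
Then a Markov kernel carries the source to the complete target sample with error $N^{-q+o(1)}$, uniformly on $K$.

*Proof.* Let $\omega$ denote the target sample together with its smoothing noise. Let $\Omega$ be the event that $\hat u$ is a critical point, the standardized noise has norm at most $L$, and
$$|Z_r(\hat u)|\le L\quad(r\le J),\qquad\sup_{K_1}|\partial^r\ell_N|\le CN\quad(1\le r\le J+1).$$
This event does not involve $v$, and its complement has negligible probability for large $C$.

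Let $\Pi_v$ be the conditional law of $\omega$ given $\Omega$ and the smoothed statistic $(z,a)$. We choose a version at one parameter value, and obtain the others by multiplying by the likelihood ratio and normalizing. In particular, $\Pi_z$ is defined and depends only on $(z,a)$. Mixing $\Pi_v$ against $f$ reproduces the target law to the required accuracy. Where $\Omega$ has conditional probability zero, use any fixed law and put the coefficients $r_I$ below equal to zero.

On $\Omega$, (3.1) shows that $Z_r(z)$ differs from the recorded $a_r$ by $O(N^{-4/5}L)$ for $r\le p$, where $a_1=0$. Apply (3.2) with $s=-t$. Apart from a dropped error,
$$\ell_N(v)-\ell_N(z)=\text{a function of }(z,a,v)+R(\omega,y).$$
Here $R$ is a polynomial in $y$ without constant term. Its coefficients do not involve $v$, and are bounded by
$$CL\{N^{-4/5}\sigma^{-1}+\varepsilon^p\sigma^{-p-1}\}=O(L\rho N^{-2\eta}).$$
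Expanding $e^R/\Pi_z[e^R]$ in $y$, we obtain for $|t|\le L$
$$\frac{d\Pi_v}{d\Pi_z}=1+\rho\sum_{I\ne0}r_I(\omega)y^I+O(N^{-q}).\tag{4.11}$$
The sum is finite, $|r_I|\le N^{-\eta}$, and $\Pi_z[r_I]=0$.

Now generate $(z,a,\omega)$ from the source by the kernel
$$\Big\{\mathcal K(dz\,da)+\sum_Ir_I(\omega)\,\mathcal U_I(dz\,da)\Big\}\Pi_z(d\omega).$$
It is positive because $|r_I\mathcal U_I|\le N^{-\eta+o(1)}\mathcal K$. It has mass 1 because the $r_I$ have mean zero. By Proposition 4.1 and (4.11), its output is the mixture of $\Pi_v$ against $f$, to the stated accuracy. ∎

### 4.4 Proofs of the upper bounds

*Proof of Theorem 2.1.* Put $\tau=n/N$. Apart from the effect of smoothing, $f^*$ is obtained from $f$ by the substitutions
$$t\mapsto(1+\tau)^{1/2}t,\qquad\varepsilon\mapsto(1+\tau)^{-1/2}\varepsilon,$$
and multiplication by $(1+\tau)^{m/2}$. Hence (4.1) gives
$$\log(f^*/f)+\tfrac\tau2g(v)(t,t)\in\{\tau+\tau\varepsilon\sigma^{-3}+N^{-11/10}\}\mathcal A .$$
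Since $\tau=\rho\sigma^2$, this is (4.5). In both cases,
$$\rho^{-1}\varepsilon^p\sigma^{-p-1}=N^{(3-p)/4}/n.\tag{4.12}$$
Thus (4.10) holds for small $\eta$ whenever $\beta>(3-p)/4$. This includes $p=4$, $n=1$. Since $q$ was arbitrary, the deficiency is negligible.

For a general $n\ge N^\beta$, choose an exponent $\beta'<\beta$ slightly above $(3-p)/4$. Reconstruct $N'\ge N$ observations, where $N+n-N'\asymp(N')^{\beta'}$, and discard the excess. ∎

*Proof of Theorem 2.3 (i).* Take $p=\max(k,1)$. We may suppose that $\beta$ is close to $\beta_k$. In view of the preceding proof, it remains to show that the two logarithmic densities at the same sample size differ by an element of $\rho N^{-\eta}\mathcal A$.

For $k=0$, the normal terms agree. The difference lies in $\varepsilon\sigma^{-3}\mathcal A=Nn^{-3/2}\mathcal A$, which suffices for $\beta>2/3$.

For $k=p\ge1$, use Lemma 3.2. The terms containing $\mu_2,\dots,\mu_{p+2}$ and $a_2,\dots,a_p$ agree. Since $g$ and $\Sigma$ agree everywhere, the terms $\log f_z(0,a)$ differ by an element of $\varepsilon\mathcal A$. The term containing $\bar a_{p+1}$ lies in $\varepsilon^p\sigma^{-p-1}\mathcal A$. So do all terms of order $\varepsilon^j$ with $j>p$, because $\varepsilon^j\sigma^{-j-2}\le\varepsilon^p\sigma^{-p-1}$. By (4.12) and $\beta>0$, both $\varepsilon$ and $\varepsilon^p\sigma^{-p-1}$ are at most $\rho N^{-\eta}$ for small $\eta$. ∎

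## 5. NECESSITY OF THE ADDITIONAL OBSERVATIONS

### 5.1 Identities satisfied by every reconstruction

Fix an interior point $u_0$ of $K$. Let $X$ be the source, to which we adjoin the indicator that its sample is typical at $u_0$. This can only improve the source. Let $Y$ be the output of a kernel with error $O(N^{-q})$.

Write $\Lambda_X(s)$ for the log likelihood ratio of the source between $u_0+\varepsilon s$ and $u_0$. Write $\Lambda_Y(s)$ for that of the target model, evaluated at $Y$. In this section $E$ is expectation at $u_0$, restricted to the event that both samples are typical. The omitted probability is $O(N^{-q})$.

Let $k_r$ be the $r$-th derivative of $\Lambda_X-\Lambda_Y$ at 0, and $B_r$ that of $\exp(\Lambda_X-\Lambda_Y)$. Along a fixed direction,
$$B_1=k_1,\qquad B_2=k_1^2+k_2,\qquad B_3=k_1^3+3k_1k_2+k_3,$$
$$B_4=k_1^4+6k_1^2k_2+3k_2^2+4k_1k_3+k_4 .$$

**Lemma 5.1.** For any $q'<q$, if $J$ is large enough, then
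$$E[\psi(Y)B_r]=O(N^{-q'})\qquad(1\le r\le6)\tag{5.1}$$
whenever $|\psi|\le N^{o(1)}$.

*Proof.* For $|s|\le1$, atypical samples have negligible probability also under $u_0+\varepsilon s$. On typical samples the likelihood ratios, their reciprocals and their derivatives up to order $J$ are $N^{o(1)}$. These bounds pass to $X$ by conditional expectation.

Apply the accuracy of the kernel at $u_0+\varepsilon s$ to the function $\psi e^{-\Lambda_Y(s)}$, restricted to typical samples. Apply it also at $u_0$ to $\psi$. We find that
$$F(s)=E[\psi\{e^{\Lambda_X(s)-\Lambda_Y(s)}-1\}]$$
is at most $N^{-q+o(1)}$ in absolute value on the unit ball. Its $C^J$ norm is $N^{o(1)}$. The interpolation inequality $\|F\|_{C^r}\le C\|F\|_\infty^{1-r/J}\|F\|_{C^J}^{r/J}$ proves (5.1). ∎

Define $Z_r^X$ by
$$\partial^r\Lambda_X(0)=\varepsilon^{r-2}\mu_r+\varepsilon^{r-1}Z_r^X,$$
and define $Z_r^Y$ likewise, using the $\mu_r$ of the target. Put $d_r=Z^X_r-Z^Y_r$. When the two models coincide, $k_r=\varepsilon^{r-1}d_r$.

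### 5.2 Lower bounds for a reduction

*Proof of Theorem 2.2.* Restrict the parameter to a line with direction $e$, where $g(e,e)=1$.

*The likelihood of the source.* Let $Z_r'$ denote the quantities just defined for the complete sample of size $N+n$. By (3.2) at $\hat u$, its log likelihood ratio is a function of $S_p$ plus
$$R(s)=\frac{\varepsilon^pa_{p+1}}{(p+1)!}\{(se-t)^{p+1}-(-t)^{p+1}\}+o(\varepsilon^p).$$
This holds uniformly on typical samples, with derivatives. In $\Lambda_X$, the term $R$ is replaced by
$$\log E[e^R\mid X]=E[R\mid X]+O(\varepsilon^{2p}N^{o(1)}).$$
It follows that
$$Z^X_r=E[Z_r'\mid X]+o(1)\quad(r\le2p),\qquad Z^X_r=Z'_r+O(\varepsilon^{p+1-r}N^{o(1)})\quad(r\le p).\tag{5.2}$$
In particular, all the $Z_r^X$ used below have bounded moments.

By Lemma 3.3, $Z'_{p+1}-Z^X_{p+1}$ is asymptotically equal to $(a_{p+1}-\bar a_{p+1})(e,\dots,e)$. In the joint normal limit, it is centered and independent of $Z^X_1,\dots,Z^X_{p+1}$. Its variance $\gamma^2$ is a squared curvature of order $p+1$, and is positive by $A_3$.

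*The case $n=0$.* Suppose that the deficiency is negligible. By (5.1) for $B_1$ with $\psi=Z_1^Y$,
$$E(Z^X_1)^2\ge E(Z_1^Y)^2-o(\varepsilon^{2p})=1-o(\varepsilon^{2p}).$$
On the other hand, $Z^X_1=E[Z_1'\mid X]$ exactly. The variable $\varepsilon^{-p}(Z_1'-Z_1^X)$ is asymptotically equal to
$$(a_{p+1}-\bar a_{p+1})(e,-t,\dots,-t)/p!,$$
whose limit is not zero. Hence $E(Z_1^X)^2\le1-c\varepsilon^{2p}$ for some $c>0$, a contradiction.

*An inequality for the observed information.* Now let $p\le3$. Put $\varrho=\varepsilon^{(p-1)/2}$, so that $n\varepsilon\le c\varrho$ for a constant $c>0$. Suppose that the deficiency is at most $N^{-2}$ along a subsequence. Then (5.1) holds with error $o(\varepsilon^3)$.

For constants $\theta\ge1$ and $b$, let
$$\omega(x)=e^{\theta\min(x,b)},\qquad h''=\theta\omega,\qquad h(-\infty)=h'(-\infty)=0 .$$
Then $h'\ge\omega$, and $h''$ is bounded and nondecreasing. Write $A=-Z_2$ and $x_-=\max(-x,0)$. We have
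$$D:=h(A^X)-h(A^Y)+h'(A^Y)d_2\ \ge\ \tfrac\theta2\,\omega(A^Y)(d_2)_-^2 .$$
Identity (5.1) for $B_2$, with $\psi=h'(A^Y)$, gives
$$Eh(A^X)-Eh(A^Y)=ED+\varepsilon^{-1}E[h'(A^Y)d_1^2]+o(\varepsilon^2).\tag{5.3}$$

Let $p=1$, and pass to a subsequence on which $n\varepsilon\to c'$. The limiting mean of $A^X$ exceeds that of $A^Y$ by $c'$, and its variance is smaller by $\gamma^2$. The limit of (5.3) is nonnegative. Letting $b\to\infty$ gives $\theta c'\ge\theta^2\gamma^2/2$, which fails for large $\theta$.

Let $p=2$ or 3. The left side of (5.3) depends only on the marginal laws. By (5.2), $A^X$ is, up to $o(\varrho)$, the corresponding variable for $N$ observations plus an independent term. This term has mean $n\varepsilon$ and second moment $O(\varrho^2)$. The left side is therefore at most $\{c+o(1)\}\varrho Eh'(A^Y)$.

Choose $b$ so large that $Eh'\le2E\omega$ under the limiting normal law of $A^Y$. Write $\mathbb E$ for expectation weighted by $\omega(A^Y)/E\omega(A^Y)$. For large $N$, (5.3) gives
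$$\mathbb Ed_1^2\le3c\varepsilon\varrho,\qquad\mathbb E(d_2)_-^2\le6c\varrho/\theta.\tag{5.4}$$
Moreover $d_1,d_2\to0$ in probability, since $\omega>0$, $ED\to0$, and the variables are tight.

Next use (5.1) for $B_4$, with the inequality
$$6\varepsilon d_1^2d_2\ge-\tfrac12d_1^4-18\varepsilon^2(d_2)_-^2 .$$
For $0\le\psi(Y)\le1$ we obtain
$$\mathbb E\big[\psi\{\tfrac12d_1^4+3\varepsilon^2d_2^2+\varepsilon^3d_4\}\big]\le\frac{108c\,\varepsilon^2\varrho}{\theta}+4\varepsilon^2(3c\varepsilon\varrho\,\mathbb Ed_3^2)^{1/2}+o(\varepsilon^3).\tag{5.5}$$

We claim that $d_1,\dots,d_p\to0$ in probability, and that
$$\limsup\mathbb E[\psi d_{p+1}]\le Cc/\sqrt\theta\qquad(0\le\psi\le1),\tag{5.6}$$
where $C$ is an absolute constant.

For $p=2$, (5.5) with $\psi=1$ gives $\mathbb E[d_1^4+\varepsilon^2d_2^2]\le Cc\varepsilon^{5/2}/\theta$. By (5.4) and the Cauchy–Schwarz inequality,
$$\mathbb E|d_1^3+3\varepsilon d_1d_2|\le Cc\varepsilon^2/\sqrt\theta .$$
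The identity for $B_3$ now gives (5.6).

For $p=3$, the same two steps give the bounds $O(\varepsilon^3)$ and $O(\varepsilon^{5/2})$. On typical samples, $Z_3^Y/\omega(A^Y)$ is $N^{o(1)}$. The identity for $B_3$ therefore gives $E[Z_3^Yd_3]\to0$. By (5.2),
$$Ed_3^2=E(Z_3^X)^2-E(Z_3^Y)^2-2E[Z_3^Yd_3]\to0 .$$
Substitution in (5.5) proves (5.6).

*Conclusion.* Let $V$ be the residual of $Z_{p+1}$ after regression on $Z_1,\dots,Z_p$, with the coefficients of the limit law of the complete sample. Then $V^Y$ and $V^X$ have centered normal limits with variances $s^2$ and $s^2-\gamma^2$, for some $s\ge\gamma$. They are asymptotically independent of $A^Y$ and $A^X$, respectively. Also,
$$V^X-V^Y-d_{p+1}\to0,\qquad\omega(A^X)-\omega(A^Y)\to0$$
in probability. Take $\psi=1\{V^Y<0\}$. By uniform integrability,
$$\mathbb E[\psi d_{p+1}]\ge\mathbb E(V^Y)_--\mathbb E(V^X)_-+o(1)\longrightarrow\frac{s-\sqrt{s^2-\gamma^2}}{\sqrt{2\pi}} .$$
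This is positive and does not depend on $\theta$. It contradicts (5.6) for large $\theta$. ∎

### 5.3 Lower bounds for two models

*Proof of Theorem 2.3 (ii).* Let $u_0$ be any point of $U$. The source is now a complete sample. Put $\Delta_r=\mu_r-\mu_r'$ and $\tau=n/N$, and let $\lesssim$ permit a factor $N^{o(1)}$. The errors in (5.1) can be made smaller than any given power of $1/N$. We have
$$k_r=\varepsilon^{r-2}\Delta_r+\varepsilon^{r-1}d_r,\qquad|d_r|\lesssim1+n\varepsilon .$$
Inequalities between symmetric arrays are understood along every direction. Interchangeability persists when $\beta$ increases, so each step may use the preceding conclusions.

Let $\beta<1$. The identity for $B_2$ gives $Ek_1^2=-\Delta_2+O(\tau)$. Exchanging the models shows that $\Delta_2=0$. Hence $E|k_1|^2\lesssim\tau$.

Let $\beta<2/3$. For this step we may suppose $\beta>1/2$. Then $|k_2|\lesssim\tau$, $|k_3|\lesssim\varepsilon$ and $|k_4|\lesssim\varepsilon^2$. The identity for $B_4$ gives
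$$E|k_1|^4\lesssim\tau^2+\varepsilon\tau^{1/2}+\varepsilon^2\lesssim\varepsilon\tau^{1/2}.$$
That for $B_3$ gives
$$\varepsilon|\Delta_3|\lesssim(\varepsilon\tau^{3/2})^{1/2}+\tau^{3/2}+\varepsilon\tau .$$
The right side is smaller than $\varepsilon$ by a power of $N$. Thus $\Delta_3=0$.

Let $\beta<1/2$. The first two identities give $|E[\psi d_r]|\lesssim n\varepsilon$ for $r=1,2$. For any linear form $F$ in $(Z_1,Z_2)$, taking $\psi=F^Y$ yields
$$0\le E(F^X-F^Y)^2=(G_2-G_2')(F,F)+O(n\varepsilon N^{o(1)}).\tag{5.7}$$
Exchanging the models proves $G_2=G_2'$. Then (5.7) gives $E|k_2|^2\lesssim n\varepsilon^3$. Since now $|k_2|\lesssim\varepsilon$ and $|k_3|\lesssim\varepsilon^2$, the identity for $B_4$ becomes
$$|Ek_1^4+\varepsilon^2\Delta_4|\lesssim n\varepsilon^3 .$$
Hence $\Delta_4\le0$, and by symmetry $\Delta_4=0$. It follows that $E|k_1|^4\lesssim n\varepsilon^3$.

Finally, let $\beta<1/4$. The Cauchy–Schwarz inequality gives
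$$E\{|k_1|^3+|k_1||k_2|\}\lesssim n\varepsilon^{5/2}.$$
The identity for $B_3$ gives $|E[\psi d_3]|\lesssim n\varepsilon^{1/2}$. The argument of (5.7), applied to forms in $(Z_1,Z_2,Z_3)$, proves $G_3=G_3'$.

We also have $|k_4|,|k_5|\lesssim\varepsilon^3$ and $|k_6|\lesssim\varepsilon^4$. Apart from $k_1^6$, the monomials of $B_6$ are
$$k_1^4k_2,\quad k_1^3k_3,\quad k_1^2k_2^2,\quad k_2^3,\quad k_1k_2k_3,\quad k_1^2k_4,\quad k_3^2,\quad k_2k_4,\quad k_1k_5,\quad k_6 .$$
Each has mean absolute value $\lesssim n\varepsilon^4$. Therefore $E|k_1|^6\lesssim n\varepsilon^4$, and $E|k_1|^5\lesssim n\varepsilon^{7/2}$. Apart from $k_1^5$ and $k_5$, the monomials of $B_5$ are
$$k_1^3k_2,\quad k_1k_2^2,\quad k_1^2k_3,\quad k_2k_3,\quad k_1k_4,$$
and they too have mean absolute value $\lesssim n\varepsilon^{7/2}$. Thus $\varepsilon^3|\Delta_5|\lesssim n\varepsilon^{7/2}$, which forces $\Delta_5=0$. ∎

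## 6. SOME EXAMPLES

In the Cauchy location model, $\partial^r\ell$ is bounded on the real line and has poles of exact order $r$ at $x=u\pm i$. In the logistic location model, it is a polynomial of exact degree $r$ in $\tanh\{(x-u)/2\}$. Both models are therefore $p$-regular for every $p$. In either of them, no $S_p$ is sufficient to all orders at equal sample sizes. Nevertheless the four numbers in $S_4$ cost exactly one observation, while no bounded number of observations compensates for keeping only $S_3$.

Rescale these two models so that their Fisher informations agree. By symmetry, $\mu_3=0$ in both. Their squared statistical curvatures are $5/2$ and $1/5$, so their metrics $G_2$ differ. The exponent for interchanging them is $1/2$.

The models $N(u,1)$ and $\ell(x,u)=x-u-e^{x-u}$ are 1-regular, and both have $g=1$. Their values of $\mu_3$ are 0 and 1. Neither has exponential curvature, but their connections differ, and the exponent is $2/3$.

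Two limitations should be noted. Condition $A_3$ excludes discrete models, and models whose derivatives up to the order in question are linearly dependent. For $p\le3$ we have determined the exponent of the cost and shown that a constant multiple of the critical power is not enough, but we have not determined the remaining factor $N^{o(1)}$.
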